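# Oversampling Thresholds of the Oracle Receiver for Bernoulli Sensing in Random and Cosine Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $M$ Gaussian measurements of a $K$-sparse signal of length $N$, the oracle receiver has mean noise gain $K/(M-K-1)$ in every sparsity basis. This article shows that discrete sensing matrices can need substantial oversampling to match this value, even after conditioning on full rank. Let $K\to\infty$ and $M\log N=o(N)$, fix the support, and draw the basis once from Haar measure. For $\pm1$ entries and $N\ge 2K^2$, with probability tending to one, the mean gain is asymptotic to the Gaussian value if $M\ge 2K+1$ and is exponentially large if $K\le M\le 2K$. For any fixed symmetric law on finitely many integers, the critical ratio $M/K$ is $1+H_{1/2}/H_\infty\ge2$, where $H_{1/2}$ and $H_\infty$ are Rényi entropies of the law. The discrete cosine basis is worse than a random basis. When $N$ is a power of two and $K=o(N)$, the gain of $\pm1$ sensing diverges for explicit supports, and on average over all supports, if $M/K$ tends to a limit below $\log_2(3+2\sqrt2)\approx2.543$.

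**Keywords:** Compressed Sensing, Oracle Receiver, Bernoulli Random Matrices, Sparsity Basis, Discrete Cosine Transform

## 1 Introduction

In compressed sensing, a signal $\mathbf x=\mathbf\Psi\boldsymbol\theta\in\mathbb R^N$ with $K$ nonzero coefficients in an orthonormal basis $\mathbf\Psi$ is estimated from a noisy version of

$$\mathbf y=\mathbf A\mathbf x,\qquad \mathbf A\in\mathbb R^{M\times N}.$$

The usual benchmark is the oracle receiver, which is told the support and applies least squares on it. For Gaussian $\mathbf A$, Coluccia et al. [4] computed its mean square error exactly. Their formula does not depend on $\mathbf\Psi$.

Song, Chen and Gu [12] added input noise and a matrix perturbation to the model, and bounded the error for Bernoulli $\mathbf A$ in terms of $\gamma=M/K$. To simplify the calculation they took $\mathbf\Psi=\mathbf I$. They asked for an accurate expression of the average Bernoulli error and for a sub-Gaussian extension.

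The choice of basis looks harmless, because Bernoulli matrices have the restricted isometry property in any fixed basis with high probability [3]. A mean, however, also depends on rare matrices, and their conditioning depends on the arithmetic of the basis.

This article treats both questions of [12] for a typical basis and symmetric integer alphabets, with $K\to\infty$ and $M\log N=o(N)$. The Gaussian formula holds asymptotically above an explicit critical value of $\gamma$ and fails exponentially below it. The critical value is never less than two. A separate construction gives exponential failure of Bernoulli sensing in the cosine basis of dyadic length for $\gamma<2.543$. These results limit any extension of the Gaussian formula that is to hold in all bases.

The notation is as follows. Logarithms are to base two unless written $\ln$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\operatorname{row}(\mathbf B)$ the row space of $\mathbf B$, and $\mathbf P_L$ the orthogonal projection onto $L$. For a law $\mu$ on the integers, $\mu(\mathbf B)$ is the product of the probabilities of the entries of $\mathbf B$.

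## 2 Problem Modeling

The entries of $\mathbf A$ are independent with a fixed symmetric law $\mu$ whose support $\mathcal S\subset\mathbb Z$ is finite. Write $\sigma_A^2>0$ for the variance and $a_{\max}=\max\mathcal S$. The Bernoulli case is $\mathcal S=\{\pm1\}$. Define

$$H_{1/2}=2\log\sum_{a}\sqrt{\mu(a)},\qquad H_\infty=-\log\max_a\mu(a),\qquad \gamma_*=1+\frac{H_{1/2}}{H_\infty}.$$

Let $\Omega$ be the support of $\boldsymbol\theta$, with $|\Omega|=K\le M$, and let $\mathbf V=\mathbf\Psi_\Omega$ consist of the corresponding columns of $\mathbf\Psi$. The oracle receiver returns $\hat{\boldsymbol\theta}_\Omega=(\mathbf{AV})^\dagger\mathbf y$. Put

$$T(\mathbf A)=\operatorname{tr}\big[(\mathbf V^T\mathbf A^T\mathbf{AV})^{-1}\big]$$

when $\mathbf{AV}$ has rank $K$, and $T(\mathbf A)=0$ otherwise. The *mean noise gain* is

$$\mathcal G=\sigma_A^2\,\mathbb E_{\mathbf A}\big[T\mid \operatorname{rank}(\mathbf{AV})=K\big]\ \ge\ \sigma_A^2\,\mathbb E_{\mathbf A}T .$$

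It is finite for every $\mathbf V$ and is unchanged when $\mathbf A$ is rescaled.

The gain determines the error in the model $\mathbf y=(\mathbf A+\mathbf E)(\mathbf x+\mathbf e)+\mathbf n$ of [12]. There $\mathbf E$, $\mathbf e$ and $\mathbf n$ are independent white Gaussian noises with variances $\sigma_E^2$, $\sigma_e^2$ and $\sigma_n^2$, and $\mathbf e$ is restricted to the span of $\mathbf V$. Set $p_x=\mathbb E\|\mathbf x\|^2$, $\mathrm{ISNR}=p_x/(K\sigma_e^2)$, $\mathrm{MSNR}=\sigma_A^2p_x/\sigma_n^2$ and $\eta=\sigma_A^2/\sigma_E^2$. The vector $\mathbf E(\mathbf x+\mathbf e)+\mathbf n$ is white, independent of $\mathbf A$ and uncorrelated with $\mathbf e$. Conditionally on full rank, the normalized error is therefore

$$\mathrm{mse}_0=\frac1{\mathrm{ISNR}}+\mathcal G\cdot\Big(\frac1{\mathrm{MSNR}}+\frac1\eta+\frac1{\eta\,\mathrm{ISNR}}\Big).$$

Input noise outside the span of $\mathbf V$ can only increase this error.

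In the *random basis model*, $\Omega$ is fixed, $\mathbf\Psi$ is Haar distributed, and

$$K\to\infty,\qquad K\le M,\qquad M\log N=o(N).\tag{1}$$

The basis is not averaged out, so $\mathcal G$ is a function of $\mathbf\Psi$. "With high probability" means with probability $1-o(1)$ over $\mathbf\Psi$. Almost surely, $\operatorname{rank}(\mathbf{AV})=\min(\operatorname{rank}\mathbf A,K)$ for each of the finitely many possible $\mathbf A$.

## 3 Main Result

For Bernoulli matrices the transition takes a single measurement.

**Proposition 1.** *(Bernoulli sensing, random basis) In the random basis model, let $\mathcal S=\{\pm1\}$ and $N\ge2K^2$. If $M\le2K$, then with high probability*

$$\mathcal G\ \ge\ \frac{2^K}{96K^4}\Big(\frac{2^{N-1}}K\Big)^{2K-M}.$$

*If $M\ge2K+1$, then with high probability*

$$\mathcal G=(1+o(1))\frac K{M-K-1}.$$

*Proof.* See Appendix 9.5. □

**Proposition 2.** *(Finite alphabets, random basis) In the random basis model, let $\mu$ be any law as in Section 2, and let $M/K\to\gamma\in[1,\infty)$. If $\gamma<\gamma_*$, then*

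$$\frac{\log\mathcal G}{NK}\to(\gamma_*-\gamma)H_\infty\quad\text{in probability.}$$

*If $\gamma>\gamma_*$, then $\mathcal G\to1/(\gamma-1)$ in probability.*

*Proof.* See Appendix 9.6. □

**Remark 1.** We have $H_{1/2}\ge H_\infty$, with equality exactly for uniform laws, so $\gamma_*\ge2$. In a typical basis, no fixed symmetric integer alphabet attains the Gaussian error at a ratio below two, however closely its rescaled law approximates the Gaussian.

The next result concerns the discrete cosine basis (DCT-II). Its vectors are $\psi_0=N^{-1/2}\mathbf 1$ and

$$\psi_k(t)=\sqrt{2/N}\,\cos\frac{\pi k(2t+1)}{2N},\qquad 1\le k<N,\quad 0\le t<N.$$

**Proposition 3.** *(Bernoulli sensing, cosine basis) Let $\mathcal S=\{\pm1\}$, let $N$ and $P$ be powers of two, and suppose that $K,P\to\infty$, $M\ge K$ and $M/K\to\gamma<\infty$. If $\Omega$ consists of one odd frequency and $K-1$ multiples of $P$, then*

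$$\log\mathcal G\ \ge\ \frac{NK}2\Big(\log(3+2\sqrt2)-\gamma-o(1)\Big).$$

*Proof.* See Appendix 9.7. □

Such supports exist whenever $K=o(N)$. There are at most $2^N=2^{o(NK)}$ supports in all, which gives the following consequence.

**Corollary 1.** *For Bernoulli sensing in the cosine basis, with $N$ a power of two, $K\to\infty$, $K=o(N)$, $M\ge K$ and $M/K\to\gamma<\infty$, the average of $\mathcal G$ over all supports of size $K$ obeys the bound of Proposition 3.*

**Remark 2.** Suppose instead that $\mathbf V$ is a uniformly random isometry into the vectors with $v(N-1-t)=-v(t)$, a symmetry shared by the odd cosines. Pairing coordinates turns Bernoulli sensing into sensing in dimension $N/2$ with the law $(\frac14,\frac12,\frac14)$ on $\{-1,0,1\}$. Under (1), Proposition 2 shows that the threshold and the rate in Proposition 3 are exact for this model. For the cosine basis itself, only the lower bound is proved.

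**Remark 3.** The divergence comes from exponentially rare matrices. It does not conflict with bounds that hold with high probability over $\mathbf A$, or with the analysis of $\mathbf\Psi=\mathbf I$ in [12].

## 4 Background

### 4.1 Nearly orthogonal rows

**Lemma 1.** *([13], Theorem 5.39) Let $\mathbf X$ be an $m\times N$ matrix with $m=o(N)$. Suppose its entries are independent, centered, of unit variance and of uniformly bounded sub-Gaussian norm. For each fixed $\tau>0$ there is $c>0$ such that, for large $N$,*

$$\mathbb P\big(\|\mathbf{XX}^T/N-\mathbf I\|>\tau\big)\le e^{-cN}.$$

### 4.2 Discrete vectors in a subspace

A vector in a $K$-dimensional subspace is determined by $K$ suitable coordinates. This gives Odlyzko's bound.

**Lemma 2.** *([9]) A subspace of $\mathbb R^N$ of dimension $K$ contains at most $|\mathcal S|^K$ vectors of $\mathcal S^N$. A row of $\mathbf A$ belongs to it with probability at most $2^{-(N-K)H_\infty}$.*

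### 4.3 Inverse Wishart forms

**Lemma 3.** *([8], Theorem 3.2.12) Let $\mathbf G\in\mathbb R^{m\times K}$, $m\ge K$, and $\mathbf h\in\mathbb R^K$ be independent and standard Gaussian. Then $\mathbf h^T(\mathbf G^T\mathbf G)^{-1}\mathbf h$ is distributed as the ratio $\chi^2_K/\chi^2_{m-K+1}$ of independent variables.*

## 5 Theoretical Analysis

For a subspace $L$ of dimension at least $K$, define

$$W_L=\operatorname{tr}\big[(\mathbf V^T\mathbf P_L\mathbf V)^{-1}\big].$$

If $\operatorname{row}(\mathbf A)=L$, then $\mathbf A^T\mathbf A\preceq a_{\max}^2MN\,\mathbf P_L$, so

$$T(\mathbf A)\ge \frac{W_L}{a_{\max}^2MN}.\tag2$$

For a bound in the other direction, let $\mathbf B$ consist of at most $K+1$ linearly independent rows from $\mathcal S^N$. Then $\det(\mathbf{BB}^T)$ is a positive integer and $\|\mathbf B\|\le a_{\max}N$. Hence

$$s_{\min}(\mathbf B)\ge\beta:=(a_{\max}N)^{-K},\tag3$$

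and $\beta=2^{-o(N)}$ under (1). If $L$ is spanned by $K$ or $K+1$ independent rows of $\mathbf A$, it follows that

$$T(\mathbf A)\le\beta^{-2}W_L.\tag4$$

**Lemma 4.** *In the random basis model, fix a subspace $L$. The law of $W_L$ depends only on $\dim L$.*

*(a) If $\dim L=K+j$ with $j\in\{0,1\}$, then $\mathbb P(W_L>t)\le N^3t^{-(j+1)/2}$ for all $t>0$.*

*(b) If $\dim L=M$ and $M-K\to\infty$, then $\mathbb E|W_L-w|=o(w)$, where $w=K(N-K-1)/(M-K-1)$.*

*Proof.* See Appendix 9.1. □

When $\dim L=K$, the variable $W_L$ has infinite mean. The matrices of rank exactly $K$ therefore decide the threshold.

### 5.1 Lower Bound

We look for a row space that is almost orthogonal to some vector in the span of $\mathbf V$. The candidates are drawn from the tilted law

$$\nu(a)=2^{-H_{1/2}/2}\sqrt{\mu(a)}.$$

Fix a nonzero $a_1\in\mathcal S$, chosen to be a most likely value of $\mu$ if a nonzero one exists. Let $\tilde\nu$ be the law of a $K\times N$ matrix with independent entries, uniform on $\{\pm a_1\}$ in the first row and of law $\nu$ elsewhere. In the Bernoulli case $\tilde\nu$ is uniform.

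**Lemma 5.** *In the random basis model, let $\mathcal E$ be a deterministic set of $K\times N$ matrices of rank $K$ with $\tilde\nu(\mathcal E)\ge1/2$. Let $q$ be the probability that two independent draws from $\tilde\nu(\cdot\mid\mathcal E)$ have the same row space. With high probability, some $\mathbf B\in\mathcal E$ satisfies*

$$W_{\operatorname{row}(\mathbf B)}\ge\frac N{4K^2q^2}.$$

*Proof.* See Appendix 9.2. □

### 5.2 Upper Bound

Write $\mathbb E_{\mathbf A}T=S_0+S_+$, where $S_0$ is the contribution of the matrices of rank $K$ and $S_+$ that of the matrices of larger rank.

**Lemma 6.** *In the random basis model, with high probability,*

$$S_0\le2^{NKH_{1/2}-(N-K)(M-K)H_\infty+o(N)}\qquad\text{and}\qquad S_+\le2^{o(N)}.$$

*If $M-K\to\infty$, then also $\sigma_A^2S_+=(1+o(1))K/(M-K-1)$ with high probability.*

*Proof.* See Appendix 9.3. □

### 5.3 The Cosine Basis

In a deterministic basis the bad matrices must be constructed. We make $K-1$ columns of $\mathbf{AV}$ exactly orthogonal to an integer vector $\mathbf u$. The pigeonhole principle then makes the last column almost orthogonal to $\mathbf u$.

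The entries of $\mathbf u$ act as the weights of a number system whose digit strings have high probability. Let $\lambda(0)=\frac12$ and $\lambda(\pm1)=\frac14$, and put

$$H=2\log\sum_a\sqrt{\lambda(a)}=\log(3+2\sqrt2)-1.$$

**Lemma 7.** *For every $\delta>0$ there is an integer $C$ such that, for all large $K$, there exist $\mathbf u\in\mathbb Z^K$, $\mathbf R\in\mathbb Z^{K\times(K-1)}$ and an integer $Z\in[2,3^K]$ with the following properties.*

*(a) Every integer $z$ with $|z|\le Z$ equals $\langle\mathbf u,\mathbf d\rangle$ for some $\mathbf d\in\{0,\pm1\}^K$ with $\lambda(\mathbf d)\ge Z^{-2}2^{K(H-\delta)}$.*

*(b) We have $u_1=1$ and $\mathbf u^T\mathbf R=\mathbf 0$. The columns of $\mathbf R$ and the first coordinate vector form a basis of $\mathbb Z^K$. Every row of $\mathbf R$ has $\ell_1$ norm at most $C$.*

*Proof.* See Appendix 9.4. □

## 6 Related Work

The closest results are the Gaussian formula of [4] and the Bernoulli bounds of [12]. Mourtada [7] studied the same inverse trace for general isotropic rows. He proved the lower bound $K/(M-K+1)$, and upper bounds under a small-ball condition that finitely supported rows do not satisfy. The least singular value estimate of Rudelson and Vershynin [10] covers discrete i.i.d. entries, but its additive term $e^{-cM}$ prevents it from controlling inverse moments.

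It is known that mean errors can be much larger than typical errors. Sarkar, Khare and Srivastava [11] constructed a continuous sub-Gaussian law with infinite inverse moments. Xu and Shen [14] studied the gap between the two for random sampling of trigonometric polynomials. Yang [15] showed that signed cosine sketches have unbounded mean error in randomized SVD for worst-case inputs. In the present article the entry laws are standard, the basis is typical or standard, and the mean is always finite. To our knowledge, the critical ratios in Propositions 1–3 have not appeared before.

Several proof ideas have classical sources. Lemma 5 extends to subspaces the second moment argument for random number partitioning of Karmarkar, Karp, Lueker and Odlyzko [6], which corresponds to $K=1$. The first step of Appendix 9.5 is an easy case of Odlyzko's theorem [9]. The covering step in Lemma 7 follows the random subset sum method of Erdős and Rényi [5]. Individual ill-conditioned sign matrices were constructed by Alon and Vu [2], whereas here the conditioning has to be weighed against probability.

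## 7 Numerical Results

The events responsible for divergence are too rare for direct simulation, so no simulation is reported. The table evaluates the formula for $\gamma_*$.

| Entry law | $H_{1/2}$ | $H_\infty$ | $\gamma_*$ |
|---|---|---|---|
| Uniform on $\{\pm1\}$ | 1 | 1 | 2 |
| Uniform on $\{\pm1,\pm3\}$ | 2 | 2 | 2 |
| $\{0,\pm1\}$ with $\mu(0)=1/2$ | 1.543 | 1 | 2.543 |
| $\{0,\pm1\}$ with $\mu(0)=2/3$, as in [1] | 1.415 | 0.585 | 3.419 |
| $\{0,\pm1\}$ with $\mu(0)=0.9$ | 0.962 | 0.152 | 7.33 |

For ternary entries that are nonzero with probability $\rho$, the formula gives $\gamma_*\sim\sqrt{8/\rho}$ as $\rho\to0$. No single oversampling ratio therefore serves all three-point laws.

## 8 Conclusion

In a typical basis and under (1), a symmetric integer-valued sensing law attains the Gaussian oracle error above the ratio $1+H_{1/2}/H_\infty$ and misses it exponentially below that ratio. For Bernoulli matrices with $N\ge2K^2$, the exact requirement is $M\ge2K+1$. In the cosine basis of dyadic length with $1\ll K\ll N$, every fixed ratio below $2.543$ is insufficient on average over supports. It remains open whether some constant ratio suffices in that basis, and what happens there for a typical support.

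## 9 Appendix

In the random basis model we write $\mathbf V=\mathbf\Gamma(\mathbf\Gamma^T\mathbf\Gamma)^{-1/2}$, where $\mathbf\Gamma\in\mathbb R^{N\times K}$ is standard Gaussian.

### 9.1 Proof of Lemma 4

Let $m=\dim L$. By rotation invariance, take $L$ to be the span of the first $m$ coordinates. Let $\mathbf G$ consist of the first $m$ rows of $\mathbf\Gamma$, and let $\mathbf h_i^T$ be the other rows. Then

$$W_L=\operatorname{tr}\big[(\mathbf G^T\mathbf G)^{-1}\mathbf\Gamma^T\mathbf\Gamma\big]=K+\sum_{i=1}^{N-m}Y_i,\qquad Y_i=\mathbf h_i^T(\mathbf G^T\mathbf G)^{-1}\mathbf h_i.$$

Lemma 3 gives the law of each $Y_i$.

(a) For $j\in\{0,1\}$ we have $\mathbb P(\chi^2_{j+1}<x)\le x^{(j+1)/2}$. Jensen's inequality then gives $\mathbb P(Y_i>s)\le(K/s)^{(j+1)/2}$. If $t\ge N$ and $W_L>t$, some $Y_i$ exceeds $t/N$, and a union bound proves the claim. For $t<N$ the claimed bound exceeds one.

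(b) Here $\mathbb EY_i=K/(M-K-1)$, so $\mathbb EW_L=w$. Since $K$ and $M-K$ tend to infinity, $Y_i/\mathbb EY_i\to1$ in probability. These variables are nonnegative with mean one, so they also converge in $L^1$. The triangle inequality finishes the proof. □

### 9.2 Proof of Lemma 5

Let $L$ and $L'$ be the row spaces of two independent draws from $\tilde\nu(\cdot\mid\mathcal E)$. Fix $\tau\in(0,1/4)$. Call the pair *transversal* if $|\langle\mathbf v,\mathbf v'\rangle|\le2\tau$ for all unit vectors $\mathbf v\in L$ and $\mathbf v'\in L'$.

Stack two unconditioned draws, normalize each row to have entries of unit variance, and apply Lemma 1. Outside an event of probability $e^{-cN}$, these inner products are at most $\tau/(1-\tau)\le2\tau$. Conditioning on $\mathcal E$ twice costs a factor of at most four, so

$$\mathbb P(\text{not transversal})\le4e^{-cN}.\tag5$$

In particular $|\mathcal S|^{-NK}\le q\le4e^{-cN}$. Put $\epsilon=Kq$, which tends to zero, and $\kappa=\sqrt{2/\pi}$.

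Write $\mathbf\Gamma=(\mathbf\Gamma',\mathbf g)$, where $\mathbf g$ is the last column. Almost surely, the vectors of $L$ orthogonal to the $K-1$ columns of $\mathbf\Gamma'$ form a line. For fixed $L$, this line is uniformly distributed in $L$. Let $\mathbf v_L$ be a unit vector on it, and define

$$X(\mathbf\Gamma)=\mathbb P_L\big(|\langle\mathbf v_L,\mathbf g\rangle|\le\epsilon\big).$$

Since $\mathbf g$ is independent of $\mathbf\Gamma'$, we have $\mathbb EX=(1+o(1))\kappa\epsilon$.

Let $\varphi$ be the angle between $\mathbf v_L$ and $\mathbf v_{L'}$. Their inner products with $\mathbf g$ have joint density at most $1/(2\pi\sin\varphi)$. Therefore

$$\mathbb EX^2\le\kappa^2\epsilon^2\;\mathbb E\min\Big(\frac1{\sin\varphi},\frac1{\kappa\epsilon}\Big).\tag6$$

Transversal pairs contribute at most $(1-4\tau^2)^{-1/2}$ to the last expectation. Pairs with $L=L'$ contribute $q/(\kappa\epsilon)=o(1)$.

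Fix any other pair and choose $\mathbf r\in(L\cap\mathcal S^N)\setminus L'$. By (3), the distance from $\mathbf r$ to $L'$ is at least $\beta$. The unit vector $\mathbf f$ in the direction of $\mathbf r-\mathbf P_{L'}\mathbf r$ thus satisfies

$$\|\mathbf P_L\mathbf f\|\ge\frac{\langle\mathbf f,\mathbf r\rangle}{\|\mathbf r\|}\ge\frac{\beta}{a_{\max}\sqrt N}.$$

Since $\mathbf f\perp L'$, we have $\sin\varphi\ge|\langle\mathbf v_L,\mathbf f\rangle|$. A coordinate of a uniform unit vector in $\mathbb R^K$ lies in $[-s,s]$ with probability at most $s\sqrt K$. Hence

$$\mathbb P_{\mathbf\Gamma'}(\sin\varphi\le s)\le a_{\max}\sqrt{KN}\,s/\beta.$$

For this pair, the expectation of the minimum in (6) is at most

$$1+\frac{a_{\max}\sqrt{KN}}\beta\ln\frac1{\kappa\epsilon}=2^{o(N)}.$$

By (5), all such pairs together contribute $o(1)$.

As $\tau$ is arbitrary, $\mathbb EX^2\le(1+o(1))(\mathbb EX)^2$. So $X>0$ with high probability, and then some $L$ has $\|\mathbf\Gamma^T\mathbf v_L\|\le\epsilon$. Lemma 1 gives $s_{\min}(\mathbf\Gamma)\ge\sqrt N/2$ with high probability, whence $\|\mathbf V^T\mathbf v_L\|\le2\epsilon/\sqrt N$.

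Let the columns of $\mathbf O$ be an orthonormal basis of this $L$. The matrix $\mathbf V^T\mathbf O$ is square, so

$$W_L=\|(\mathbf V^T\mathbf O)^{-1}\|_F^2\ge\|\mathbf V^T\mathbf v_L\|^{-2}\ge\frac N{4\epsilon^2}.\qquad\square$$

### 9.3 Proof of Lemma 6

*Truncation.* At most $2|\mathcal S|^{N(K+1)}$ subspaces are spanned by $K$ or $K+1$ independent vectors of $\mathcal S^N$. Put $t_0=|\mathcal S|^{N^2}$. By Lemma 4(a) and $K=o(N)$, with high probability all these subspaces have $W_L\le t_0$. We may therefore replace $W_L$ in (4) by $\bar W_L=\min(W_L,t_0)$. Integrating the tail bound gives

$$\mathbb E\,\bar W_L^{(j+1)/2}\le1+N^3\ln t_0=O(N^5),\qquad\dim L=K+j,\quad j\in\{0,1\}.\tag7$$

*Rank $K$.* For $\dim L=K$, let $\pi_L=\mathbb P(\operatorname{row}(\mathbf A)=L)$. On this event some $K$ rows span $L$ and the other rows lie in $L$. By Lemma 2,

$$\pi_L\le2^M\,2^{-(N-K)(M-K)H_\infty}\sum_{\mathbf B\in\mathcal S^{K\times N}:\ \operatorname{row}(\mathbf B)=L}\mu(\mathbf B).$$

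The square root is subadditive, and $\sum_{\mathbf B}\sqrt{\mu(\mathbf B)}=2^{NKH_{1/2}/2}$. Hence

$$\Big(\sum_L\sqrt{\pi_L}\Big)^2\le2^{M+NKH_{1/2}-(N-K)(M-K)H_\infty}.$$

On the truncation event, (4) gives $\sqrt{S_0}\le\beta^{-1}\sum_L\sqrt{\pi_L}\,\bar W_L^{1/2}$. The bound on $S_0$ now follows from (7) with $j=0$ and Markov's inequality.

*Larger rank.* Let $\mathcal F$ be a deterministic set of matrices of rank greater than $K$. Apply (4) to $K+1$ independent rows of each member. By (7) with $j=1$ and Markov's inequality, with high probability

$$\mathbb E_{\mathbf A}[T\,\mathbf 1_{\mathcal F}]\le2^{o(N)}\,\mathbb P(\mathbf A\in\mathcal F).\tag8$$

Taking all matrices of rank greater than $K$ gives $S_+\le2^{o(N)}$.

Now let $M-K\to\infty$ and fix $\tau\in(0,1/2)$. Call $\mathbf A$ *regular* if $\|\mathbf{AA}^T/(\sigma_A^2N)-\mathbf I\|\le\tau$. By Lemma 1 and (8), the other matrices contribute at most $e^{-cN/2}$ to $S_+$ with high probability. A regular matrix has a row space $L$ of dimension $M$, and

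$$\frac{W_L}{(1+\tau)N}\le\sigma_A^2T(\mathbf A)\le\frac{W_L}{(1-\tau)N}.$$

By Lemma 4(b), Fubini's theorem and Markov's inequality, $\mathbb E_{\mathbf A}[W_L\mathbf 1_{\rm regular}]=(1+o(1))w$ with high probability. Since $w/N=(1+o(1))K/(M-K-1)$ and $\tau$ is arbitrary, the last assertion follows. □

### 9.4 Proof of Lemma 7

*One block.* Group the words of $\{0,\pm1\}^{\ell_0}$ by their number of zeros. There are $\ell_0+1$ groups, and $\sum_{\mathbf d}\sqrt{\lambda(\mathbf d)}=2^{\ell_0H/2}$. Some group $\mathcal W$ therefore has a common word probability $\lambda_0$ with

$$|\mathcal W|^2\lambda_0\ge2^{\ell_0H}/(\ell_0+1)^2.$$

For large $\ell_0$, choose an odd prime $Q$ with $|\mathcal W|/2\le Q\le|\mathcal W|$.

Assign independent uniform weights in $\mathbb Z/Q\mathbb Z$ to the $\ell_0$ positions. Two distinct words have the same weighted sum with probability $1/Q$. For some choice of weights, the number of ordered pairs in $\mathcal W$ with equal sums is thus at most $|\mathcal W|+|\mathcal W|^2/Q\le2|\mathcal W|^2/Q$. By the Cauchy–Schwarz inequality, the sums cover at least half of the residues.

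If $U$ is the set of missed residues, a new position with weight $c$ and digit $0$ or $1$ reduces it to $U\cap(U+c)$. The average size of this set over $c$ is $|U|^2/Q$. Each new position can therefore square the missed fraction, and $O(\log\ell_0)$ new positions cover all residues. Finally, add a first position with weight $1$, whose digit is always $0$.

We now have $\ell=\ell_0+O(\log\ell_0)$ weights $c_1=1,c_2,\dots,c_\ell\in\{0,\dots,Q-1\}$. Every residue is represented by a word of probability at least $Q^{-2}2^{\ell H-O(\log\ell)}$. Fix $\ell_0$ so large that this is at least $Q^{-2}2^{\ell(H-\delta/2)}$.

*Concatenation.* Put $J=\lfloor K/\ell\rfloor-3$ and $Z=Q^J\le3^K$. The entries of $\mathbf u$ are $Q^jc_i$ for $0\le j<J$ and $1\le i\le\ell$, followed by $K-J\ell\in[3\ell,4\ell)$ entries equal to $Q^J$.

Given $|z|\le Z$, set $z_0=z$. For block $j$, choose one of the words above whose weighted sum $s_j$ is congruent to $z_j$ modulo $Q$, and set $z_{j+1}=(z_j-s_j)/Q$. Then $|z_{j+1}|\le|z_j|/Q+\ell$, so $|z_J|\le1+2\ell\le3\ell$. The final positions can therefore represent $z_JQ^J$. The resulting word represents $z$, and for large $K$ its probability is at least

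$$Z^{-2}\,2^{J\ell(H-\delta/2)}\,4^{-4\ell}\ge Z^{-2}2^{K(H-\delta)}.$$

This proves (a).

*Relations.* Arrange the positions in a tree with root $(0,1)$. Position $(j,1)$ is the parent of $(j,i)$ for $i>1$, and of $(j+1,1)$ for $j<J-1$. The final positions have parent $(J-1,1)$.

The weight at a non-root position $v$ is $m_v$ times the weight of its parent, for an integer $0\le m_v\le Q$. Give $\mathbf R$ one column for each such $v$, with $1$ at $v$, $-m_v$ at its parent and zeros elsewhere. These columns are orthogonal to $\mathbf u$. Together with the first coordinate vector they form a unitriangular matrix. Each position has at most $5\ell$ children, so (b) holds with $C=1+5\ell Q$. □

### 9.5 Proof of Proposition 1

*Lower bound.* Let $\mathcal E$ consist of the $K\times N$ sign matrices of rank $K$ whose row space contains no sign vectors except the rows and their negatives. We first check that $\tilde\nu(\mathcal E)\to1$.

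By Lemma 1, the rank is $K$ with probability $1-o(1)$. An additional sign vector has the form $\mathbf B^T\mathbf c$, where $\mathbf c$ has at least two nonzero entries. The vector $\mathbf c$ is determined by $K$ independent columns of $\mathbf B$ and the $K$ corresponding signs. There are at most $(2N)^K$ choices of positions and signs.

Fix such a choice and condition on those columns. Any other column $\mathbf b$ has $\langle\mathbf c,\mathbf b\rangle=\pm1$ with probability at most $3/4$, because varying two signs with nonzero coefficients produces at least three distinct values. The total probability is at most $(2N)^K(3/4)^{N-K}=o(1)$.

Two members of $\mathcal E$ share a row space only when they differ by a signed permutation of rows. Hence

$$q=2^KK!/|\mathcal E|\le2\,K!\,2^{-(N-1)K}.$$

By Lemma 5 and (2), with high probability there is $\mathbf B\in\mathcal E$ such that every $\mathbf A$ with the same row space satisfies

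$$T(\mathbf A)\ge\frac{2^{2(N-1)K}}{16MK^2(K!)^2}.$$

Let $M=2K-j$ with $0\le j\le K$. Use $M-K$ specified rows of $\mathbf B$ twice and the others once, in any order and with any signs. This gives $2^MM!/2^{M-K}$ such matrices, each of probability $2^{-MN}$. Thus

$$\mathcal G\ge\frac{2^{(N-1)j}}{32K^3}\cdot\frac{M!}{2^{M-K}(K!)^2}\ge\frac{2^{(N-1)j}}{32K^3}\binom{2K}K2^{-K}K^{-j}.$$

The inequality $\binom{2K}K\ge4^K/(3K)$ gives the stated bound.

*Asymptotic formula.* If $M\ge2K+1$ and $N\ge2K^2$, then

$$NK-(N-K)(M-K)\le K^2+K-N\le-N/2+o(N).$$

By Lemma 6, $S_0$ is exponentially small in $N$, and $S_+=(1+o(1))K/(M-K-1)$, with high probability. The event $\operatorname{rank}\mathbf A\ge K$ has probability $1-o(1)$ by Lemma 1, so conditioning on it changes the mean by a factor $1+o(1)$. □

### 9.6 Proof of Proposition 2

Lemma 6 gives, with high probability,

$$S_0\le2^{NK((\gamma_*-\gamma)H_\infty+o(1))}.$$

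The conditioning again changes the mean by a factor $1+o(1)$. Together with the estimates on $S_+$, this proves the case $\gamma>\gamma_*$ and the upper bound for $\gamma<\gamma_*$.

For the lower bound, let $h$ be the Shannon entropy of $\nu$. Let $\mathcal E$ consist of the matrices of rank $K$ for which $\log\tilde\nu(\mathbf B)$ is within $(NK)^{2/3}$ of its mean $-N-N(K-1)h$. Lemma 1 and Chebyshev's inequality give $\tilde\nu(\mathcal E)\to1$.

Recall that $\mu(a)=2^{H_{1/2}}\nu(a)^2$, and note that the first row affects probabilities only by a factor $2^{O(N)}$. Uniformly on $\mathcal E$, we therefore have

$$\tilde\nu(\mathbf B)=2^{-NK(h+o(1))},\qquad\mu(\mathbf B)=2^{NK(H_{1/2}-2h+o(1))}.$$

By Lemma 2, at most $|\mathcal S|^{K^2}=2^{o(NK)}$ matrices share a row space. Hence $q\le2^{-NK(h+o(1))}$.

Take the matrix $\mathbf B$ supplied by Lemma 5. Its row space contains a vector of $\mu$-probability $2^{-NH_\infty}$, namely its first row or the zero vector. Append $M-K$ copies of this vector to form $\mathbf A$. By (2), $T(\mathbf A)\ge2^{NK(2h+o(1))}$. This single matrix gives

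$$\mathcal G\ge\sigma_A^2\,\mu(\mathbf B)\,2^{-N(M-K)H_\infty}\,T(\mathbf A)\ge2^{NK((\gamma_*-\gamma)H_\infty+o(1))}.\qquad\square$$

### 9.7 Proof of Proposition 3

Fix $\delta\in(0,1)$ and take $C,\mathbf u,\mathbf R,Z$ from Lemma 7. Put $n=N/2$ and $K_0=N/P$. Then $K_0\log P=o(N)$.

*Step 1: the form of $\mathbf{AV}$.* For $0\le t<n$, define

$$D_{it}=\tfrac12(A_{it}-A_{i,N-1-t}),\qquad D'_{it}=\tfrac12(A_{it}+A_{i,N-1-t}).$$

The entries of $\mathbf D$ are independent with law $\lambda$. Given $\mathbf D$, the entries of $\mathbf D'$ are independent uniform signs where $D_{it}=0$, and vanish elsewhere.

For $0\le c<K_0$, let $I_c$ be the set of $t\in\{0,\dots,n-1\}$ congruent to $c$ or $-1-c$ modulo $2K_0$. For large $P$, these sets partition $\{0,\dots,n-1\}$ into classes of even size $P/2$. Put $G_{ic}=\sum_{t\in I_c}D'_{it}$.

If $P$ divides $k$, then $\psi_k$ is invariant under $t\mapsto N-1-t$ and constant on each $I_c$. The basis vector of the odd frequency $k_1\in\Omega$ changes sign under this reflection. Up to the order of its columns, it follows that

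$$\mathbf{AV}=\big(\mathbf{GF},\ \sqrt{8/N}\,\mathbf D\boldsymbol\omega\big),\qquad\omega_t=\cos\frac{\pi k_1(2t+1)}{2N}.\tag9$$

Here $F_{ck}=2\psi_k(c)$ for $k\in\Omega\setminus\{k_1\}$. The $K_0\times(K-1)$ matrix $\mathbf F$ has rank $K-1$, because the $\psi_k$ are linearly independent.

The numbers $\omega_0,\dots,\omega_{n-1}$ are linearly independent over $\mathbb Q$. Indeed, $\zeta=e^{i\pi k_1/(2N)}$ has minimal polynomial $X^{2N}+1$, and $2\omega_t=\zeta^{2t+1}-\zeta^{2N-2t-1}$. All the exponents that occur are distinct and lie in $[1,2N-1]$.

*Step 2: a small nonzero sum.* Reserve $3C$ indices in each class. This leaves $n'=n-3CK_0=(1-o(1))n$ free indices. Consider the vectors in $\{0,\dots,Z\}^n$ that vanish on the reserved indices.

At least $Z^{n'}2^{-K_0}\ge2$ of them agree in the parities of all $K_0$ class sums. Their inner products with $\boldsymbol\omega$ lie in an interval of length $nZ$. Subtracting the two vectors whose inner products are closest gives a nonzero integer vector $\mathbf z$. It vanishes on the reserved indices, has $|z_t|\le Z$, has even class sums, and satisfies

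$$0<|\langle\mathbf z,\boldsymbol\omega\rangle|\le N\,2^{K_0}Z^{1-n'}\le Z^{-n}2^{o(NK)}.\tag{10}$$

The first inequality uses the linear independence in Step 1, and the last uses $Z\le3^K$.

For each free $t$, choose $\mathbf d_t$ by Lemma 7(a) with $\langle\mathbf u,\mathbf d_t\rangle=z_t$. For reserved $t$, put $\mathbf d_t=\mathbf 0$. The $K\times n$ matrix $\mathbf D^*$ with these columns satisfies

$$\mathbf u^T\mathbf D^*=\mathbf z^T,\qquad\lambda(\mathbf D^*)\ge Z^{-2n}\,2^{nK(H-\delta)-o(NK)}.\tag{11}$$

*Step 3: the class sums.* Let $\mathbf p_c=\sum_{t\in I_c}\mathbf d_t$. Expand it in the basis of Lemma 7(b). The coefficient of the first coordinate vector is $\langle\mathbf u,\mathbf p_c\rangle=\sum_{t\in I_c}z_t$, which is even. Hence there is $\mathbf Y^0\in\{0,1\}^{(K-1)\times K_0}$ such that column $c$ of $\mathbf{RY}^0$ is congruent to $\mathbf p_c$ modulo two, for every $c$.

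The polynomial $\mathbf Y\mapsto\det(\mathbf{YF})$ is nonzero and has degree at most one in each entry. It cannot vanish on a product of two-point sets. Adding $0$ or $2$ to each entry of $\mathbf Y^0$, we therefore obtain $\mathbf Y$ with $\det(\mathbf{YF})\ne0$. The matrix $\mathbf G^*=\mathbf{RY}$ has entries of absolute value at most $3C$, and the columns of $\mathbf G^*\mathbf F$ span $\mathbf u^\perp$.

Condition on the first $K$ rows of $\mathbf D$ being $\mathbf D^*$. For $i\le K$, the variables $G_{ic}$ are then independent. Each is a sum of between $3C$ and $P/2$ uniform signs. The number of signs is

$$P/2-\sum_{t\in I_c}|D^*_{it}|\equiv(\mathbf p_c)_i\equiv G^*_{ic}\pmod2.$$

Prescribing $|G^*_{ic}|$ of the signs and requiring the others to sum to zero shows that $\mathbb P(G_{ic}=G^*_{ic})\ge2^{-3C}/P$. The first $K$ rows of $\mathbf G$ thus equal $\mathbf G^*$ with conditional probability at least

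$$(2^{3C}P)^{-KK_0}=2^{-o(NK)}.\tag{12}$$

*Step 4: the remaining rows.* A given row of $\mathbf A$ produces zero rows in both $\mathbf D$ and $\mathbf G$ with probability at least $2^{-n}P^{-K_0}$. This happens in all of the last $M-K$ rows with probability at least

$$2^{-n(M-K)-o(NK)}.\tag{13}$$

*Step 5: the gain.* Suppose all the events above occur. By (9), only the first $K$ rows of $\mathbf{AV}$ can be nonzero. Within these rows, the first $K-1$ columns span $\mathbf u^\perp$. The last column lies at distance

$$\sqrt{8/N}\;|\langle\mathbf z,\boldsymbol\omega\rangle|/\|\mathbf u\|$$

from $\mathbf u^\perp$. This distance is positive by (10), so $\mathbf{AV}$ has rank $K$. Its inverse square is a diagonal entry of $(\mathbf V^T\mathbf A^T\mathbf{AV})^{-1}$. Since $\|\mathbf u\|\ge1$, we get $T(\mathbf A)\ge Z^{2n}2^{-o(NK)}$.

Multiplying by the probabilities (11)–(13) gives

$$\log\mathcal G\ge nK(H-\delta)-n(M-K)-o(NK)=\frac{NK}2\big(1+H-\gamma-\delta-o(1)\big).$$

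Finally, $1+H=\log(3+2\sqrt2)$ and $\delta$ is arbitrary. □
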